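# Global Identification and Minimax Regret for Quantile-Optimal Policy Learning with Softmax Behavior Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a quantile-optimal policy with an instrument requires solving a nonlinear integral equation. Existing guarantees assume that this equation has one solution, and for continuous actions the known primitive conditions give only local uniqueness. We prove global uniqueness, among all measurable functions, when the behavior policy is an exponential family in the instrument. Its base measure may depend on a confounder of any dimension and needs to be regular only near one corner of the action set. The tail of the confounder determines how far from that corner identification extends, and our bound on this distance is sharp. We also prove a global stability inequality that replaces the usual local curvature assumption. It gives root-$n$ regret for fixed finite-dimensional classes. For $\beta$-Hölder classes, the minimax regret near these designs is $(\log n)^{-\beta/2}$, up to powers of $\log\log n$, in every dimension.

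## 1 Introduction

Logged actions often depend on variables that also affect the reward and were never recorded. Given an instrumental variable (IV) $Z$, the structural $\alpha$-quantile $h^*(a,x)$ of the reward is characterized by

$$\mathbb P\big(Y\le h^*(A,X)\mid X,Z\big)=\alpha$$

(Chernozhukov and Hansen, 2005). Chen, Chen, Qi, Chen and Yang (2025), henceforth CCQCY, build pessimistic policy learning algorithms on this equation. Like the estimation literature before them, they assume that its solution is unique and that it has a local curvature property. Their Appendix A notes how little is known about when uniqueness holds.

For mean regression there is a classical answer: the IV equation has a unique solution if the action follows a full-rank exponential family given the instrument (Newey and Powell, 2003). We prove a counterpart for quantiles. We consider behavior policies

$$p(a\mid u,x,z)\ \propto\ \exp\{Q(a,u,x)-\eta(x,z)\cdot a\},$$

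in which an agent makes a softmax choice, the preference $Q$ depends on the confounder $u$, and the instrument shifts a price $\eta$. Neither $Q$ nor $\eta$ is known.

There are three obstacles. (i) The equation is nonlinear and ill-posed, so an injective derivative does not by itself give even local uniqueness. (ii) The normalizing constant of the policy involves both $u$ and $z$, so the observed action follows a mixture of exponential families, and uniqueness of Laplace transforms no longer applies. (iii) A regret bound needs a quantitative form of uniqueness.

Our argument uses no linearization. For two candidates $h_1,h_2$, the difference $\mathbb P(Y\le h_1\mid a,u,x)-\mathbb P(Y\le h_2\mid a,u,x)$ has a sign that does not depend on $u$. Division by the normalizing constant acts on this difference as the identity plus a convolution that moves mass away from a corner of the action set. The convolution is small in an exponentially weighted norm. The common sign prevents the identity term from cancelling when we average over $u$.

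**Our contributions.** First, we prove global identification with no smoothness, boundedness or compactness condition on the candidates (Theorem 3.1). The confounder needs one finite exponential moment, whose order cannot be lowered (Theorem 3.2). Second, we prove a global stability inequality (Theorem 4.2) and deduce regret bounds for the solution set algorithm of CCQCY (Corollary 4.3). Third, we determine the minimax regret up to $\log\log n$ factors (Theorem 4.4).

### 1.1 Related Literature

**Identification in quantile IV models.** Chernozhukov and Hansen (2005, 2013) give rank conditions for discrete actions. For continuous actions they require a nonlinear completeness condition, which they describe as not primitive. Chernozhukov, Imbens and Newey (2007) study local identification. The closest result to ours is Theorem 6 of Chen, Chernozhukov, Lee and Newey (2014). It gives uniqueness on an ellipsoid around $h^*$ whose axes shrink with the singular values of the linearized operator. Loh (2019) gives a further criterion of completeness type. We know of no earlier primitive condition on the behavior policy that gives global uniqueness over all measurable functions of a continuous endogenous action.

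**Other identification strategies.** Control variable methods use a first stage that is monotone in a scalar unobservable (Imbens and Newey, 2009; Torgovitsky, 2015). They do not address uniqueness in the equation above. The faithfulness condition of Borusyak, Chen, Hull and Lei (2025), like our Lemma B.1, concerns functions of both the treatment and a latent variable. Their main results use a proxy for that variable, whereas we use a sign restriction.

**Estimation and policy learning.** Horowitz and Lee (2007), Chen and Pouzo (2012), and Gagliardini and Scaillet (2012) obtain rates after assuming identification and restricting the nonlinearity. Chen and Reiß (2011) give minimax rates for the linear model. Our regret decomposition is the standard one for pessimism (Jin, Yang and Wang, 2021; CCQCY).

**Techniques.** Absorbing a Volterra term with an exponential weight goes back to Bielecki (1956) and, in inverse problems, to Bukhgeim and Klibanov (1981). We also use Phragmén's inversion formula, as in the proof of Titchmarsh's convolution theorem in Mikusiński (1959).

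### 1.2 Notation

Write $|a|=\sum_j|a_j|$ and $\mathbf 1=(1,\dots,1)$, and let $\delta_0$ be the unit mass at the origin. For a signed measure $\mu$ on $\mathbb R_+^d$, put

$$\widehat\mu(\eta)=\int e^{-\eta\cdot a}\,\mu(da),\qquad \|\mu\|_\lambda=\int e^{-\lambda|a|}\,|\mu|(da).$$

This norm decreases in $\lambda$ and satisfies $\|\mu*\nu\|_\lambda\le\|\mu\|_\lambda\|\nu\|_\lambda$. For functions of the data, $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. The Hölder norm $\|\cdot\|_{C^\beta}$ includes the supremum norm. All spaces are standard Borel and all kernels are measurable. Positive constants $c,C$ may change between lines.

### 1.3 Roadmap

Section 2 sets up the model. Section 3 treats identification, and Section 4 treats stability and regret. Section 5 discusses limitations. The appendices contain the proofs.

## 2 Offline Decision Making

### 2.1 Offline decision making with a quantile objective

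The offline data collection process (ODCP) produces $n$ independent copies of a context $X$, an instrument $Z$, an action $A\in\mathcal A$ and a reward $Y$. Let $h^*(a,x)$ be the $\alpha$-quantile of the potential outcome $Y(a)$ given $X=x$. As in CCQCY, we assume

$$\mathcal Th^*=0,\qquad\text{where }(\mathcal Th)(X,Z)=\mathbb P\big(Y\le h(A,X)\mid X,Z\big)-\alpha. \tag{2.1}$$

Let $v(h,\pi)$ be the mean of $h(A,X)$ when $X$ has a known target law $\tilde p$ and $A\sim\pi(\cdot\mid X)$. Define $\mathrm{Regret}(\pi)=\sup_{\pi'}v(h^*,\pi')-v(h^*,\pi)$.

Throughout, $U$ is a latent variable satisfying

$$Z\perp U\mid X,\qquad Y\perp Z\mid (A,U,X). \tag{2.2}$$

It can be the confounder in the IV graph of CCQCY, or the rank variable of Chernozhukov and Hansen (2005). Only (2.2) is used. A *design* is a joint law of $(U,X,Z,A,Y)$ satisfying (2.2).

### 2.2 Softmax behavior policies

**Assumption 2.1 (Exponential Family).** The set $\mathcal A\subset\mathbb R_+^d$ is bounded. There are finite nonzero measures $p_{u,x}$ on $\mathcal A$ and a function $\eta(x,z)\in\mathbb R^d$ such that

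$$\mathbb P(A\in da\mid u,x,z)=\frac{e^{-\eta(x,z)\cdot a}\,p_{u,x}(da)}{\widehat p_{u,x}(\eta(x,z))}.$$

For almost every $x$, the support of $\eta(X,Z)$ given $X=x$ has positive Lebesgue measure.

Actions may first be relabeled by any one-to-one feature map. Multiplying $p_{u,x}$ by a positive constant does not change the policy, and we use this freedom below.

**Assumption 2.2 (Regular Corner).** For almost every $x$, which we suppress, there are constants $\rho,K>0$, a finite nonnegative measure $\kappa$ on $\mathbb R^d_+$ whose support contains $0$, signed measures $r_u$ on $\mathbb R_+^d$, and a function $\Lambda(u)\ge0$ such that

$$p_u=\kappa+\kappa*r_u\ \text{ on }\{|a|<\rho\},\qquad \|r_u\|_{\Lambda(u)}\le\tfrac14,\qquad \|p_u\|_{\Lambda(u)}\le K.$$

Thus the base measures share their leading behavior $\kappa$ at the origin. Elsewhere they can be rough and can have different supports. The number $\Lambda(u)$ measures the strength of confounding and need not be small.

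### 2.3 Motivating Examples

Appendix A verifies both examples. In each we normalize $Q(0,u)=0$ and take $N(u)\ge0$.

**Example 2.3 (Continuous actions).** Let $\mathcal A$ contain the corner $\{a\in\mathbb R_+^d:|a|\le\rho\}$, as a box of doses or a simplex of portfolio weights does. Let $p_u(da)=e^{Q(a,u)}da$ with $Q\le N(u)$ on $\mathcal A$. Suppose that on the corner, the derivatives of $Q(\cdot,u)$ of orders $1,\dots,d$ are continuous and bounded by $N(u)$. Then Assumption 2.2 holds with $\Lambda=C(1+N)$. If $Q=Q_0(a)+u\cdot\phi(a)$ with $Q_0,\phi$ smooth on $\mathbb R^d$ and $U$ Gaussian, all exponential moments of $\Lambda$ are finite.

**Example 2.4 (A no-treatment option).** Let $p_u=e^{Q(\cdot,u)}\nu$, where $\nu$ is any finite measure with $\nu(\{0\})=1$. If $Q(a,u)\le N_0+N(u)|a|$, then Assumption 2.2 holds with $\Lambda=N+C$. No continuity is needed. This covers zero-inflated doses and logit choice among finitely many actions.

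## 3 Causal Identification via Instrumental Variables

**Theorem 3.1 (Global Identification).** Let Assumptions 2.1 and 2.2 hold, and suppose $\mathbb E[e^{L\Lambda}\mid X]<\infty$ almost surely for some $L>0$. If $h_1,h_2$ are measurable and $\mathcal Th_1=\mathcal Th_2$ almost surely, then

$$\mathbb 1\{Y\le h_1(A,X)\}=\mathbb 1\{Y\le h_2(A,X)\}\quad\text{almost surely on }\{|A|<L\}.$$

In particular, suppose $L>\sup_{a\in\mathcal A}|a|$ and the distribution function of $Y$ given $(A,X)$ is strictly increasing near $h^*(A,X)$. Then every measurable solution of $\mathcal Th=0$ equals $h^*$ almost surely.

*Proof.* Appendix B.1.

The competing solutions need not arise from softmax policies. The theorem therefore identifies $h^*$ within the entire model (2.1), and a learner can rely on it without modeling the behavior policy.

The range $\{|a|<L\}$ cannot be enlarged, even for smooth candidates close to the truth.

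**Theorem 3.2 (Sharpness of the Range).** Let $0<L<\ell<\ell'<1$. There is a design with $\mathcal A=[0,1]$ and no context that has the following properties.

1. Assumptions 2.1 and 2.2 hold, and $\mathbb Ee^{L\Lambda}<\infty$.
2. $Y=h^*(A)+\epsilon$, where $\epsilon$ is Gaussian and independent of $Z$.
3. The equation $\mathcal Th=0$ has solutions $h\ne h^*$, arbitrarily close to $h^*$ in supremum norm, with $h-h^*\in C_c^\infty(\ell,\ell')$.

*Proof.* Appendix B.2.

## 4 Theoretical Results for Policy Learning

### 4.1 Global Stability

Quantitative results require assumptions that are uniform in $(u,x)$.

**Assumption 4.1 (Uniform Design).** Assumption 2.1 holds with $\mathcal A=[0,1]^d$. There are constants $c_0,L_h>0$, a cube $\mathcal Z_0\subset\mathbb R^d$, and a finite measure $\bar r$ on $\mathcal A$ with $\bar r(\{0\})=0$, such that for almost every $x$:

1. $p_{u,x}$ has Lebesgue density $a\mapsto1+r_{u,x}([0,a])$ on $\mathbb R_+^d$, where $|r_{u,x}|\le\bar r$.
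2. The law of $\eta(X,Z)$ given $X=x$ is at least $c_0$ times Lebesgue measure on $\mathcal Z_0$.
3. When $\eta(x,z)\in\mathcal Z_0$, the density of $(A,Y)$ given $(x,z)$ lies in $[c_0,1/c_0]$ on $\mathcal A\times[-L_h,L_h]$.

Part 1 holds in Example 2.3 on the cube if the derivatives of $Q$ up to order $d$ are continuous and uniformly bounded on all of $\mathcal A$. Part 3 requires no smoothness of the reward density.

**Theorem 4.2 (Global Stability).** Let Assumption 4.1 hold and let $\beta>0$. Suppose $|h_1|,|h_2|\le L_h$ and $\|(h_1-h_2)(\cdot,x)\|_{C^\beta}\le M$ for almost every $x$. Then for every $R\ge2$,

$$\mathbb E\sup_{a}|h_1(a,X)-h_2(a,X)|\le CMR^{-\beta}+R^{CR^2}\,\|\mathcal Th_1-\mathcal Th_2\|_2 .$$

The constant $C$ depends only on $\beta$, $d$ and the quantities in Assumption 4.1.

*Proof.* Appendix C.1.

### 4.2 Regret of the Solution Set Policy

Let $\mathcal H$ be a class of functions bounded by $L_h$. Suppose a data-dependent set $\mathcal S\subset\mathcal H$ satisfies

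$$h^*\in\mathcal S,\qquad \sup_{h\in\mathcal S}\|\mathcal Th\|_2\le\varepsilon_n. \tag{4.1}$$

Theorem 4.5 of CCQCY gives (4.1) with high probability for their solution set, under their conditions on the function classes. For linear classes it gives $\varepsilon_n=\tilde O(n^{-1/2})$. Their policy is $\hat\pi\in\arg\max_\pi\inf_{h\in\mathcal S}v(h,\pi)$.

**Corollary 4.3 (Regret).** Let Assumption 4.1 hold, and let $\tilde p$ have a bounded density with respect to the law of $X$. Suppose $\|h(\cdot,x)\|_{C^\beta}$ is bounded uniformly over $h\in\mathcal H$ and $x$. On the event (4.1), for small $\varepsilon_n$,

$$\mathrm{Regret}(\hat\pi)\le C\left(\frac{\log\log(1/\varepsilon_n)}{\log(1/\varepsilon_n)}\right)^{\beta/2}.$$

If $\mathcal H$ also lies in a fixed finite-dimensional space, then $\mathrm{Regret}(\hat\pi)\le C_{\mathcal H}\,\varepsilon_n$.

*Proof.* Appendix C.2.

The identifiability, local curvature and change of measure assumptions of CCQCY are all replaced by Assumption 4.1. The comparator may be a deterministic policy over continuous actions.

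### 4.3 Minimax Regret

We now show that the exponent $\beta/2$ is optimal. Take no context, $Z$ uniform on $\mathcal Z_0=[-1,1]^d$, and $\eta(z)=z$. Let $\mathcal H=\{h:\|h\|_{C^\beta}\le L_h\}$.

Let $\mathcal P_n$ consist of the ODCPs that satisfy (2.1) with $h^*\in\mathcal H$ and whose observed law has the form

$$(1-\tau)P_0+\tau P_1,\qquad 0\le\tau\le1/n.$$

Here $P_0$ is the observed law of a design satisfying Assumption 4.1 with fixed $(c_0,\bar r)$, and $P_1$ is any law with the same marginal for $Z$. This vanishing contamination expresses that the learner maintains (2.1) but cannot rely on an exact functional form for the behavior policy.

**Theorem 4.4 (Minimax Regret).** For every $\beta>0$, every $d\ge1$ and all large $n$,

$$c\,(\log n\cdot\log\log n)^{-\beta/2}\le\inf_{\hat\pi}\sup_{\mathcal P_n}\mathbb E\,\mathrm{Regret}(\hat\pi)\le C\left(\frac{\log\log n}{\log n}\right)^{\beta/2}.$$

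The upper bound holds for every $(c_0,\bar r)$. The lower bound holds when $c_0$ is small enough and $\bar r$ dominates counting measure on $\{0,\frac12,1\}^d\setminus\{0\}$.

*Proof.* Appendices C.3 and C.4.

## 5 Discussion

An exponential family behavior policy with one regular corner and a sufficiently light-tailed confounder identifies the structural quantile function globally. Under uniform versions of these conditions, the same argument gives a stability bound whose exponent is optimal.

Several limitations remain. Assumption 2.1 excludes interactions between the confounder and the instrument in the exponent. Action sets with neither a corner nor a suitable atom, such as a disc, are not covered. The constant $C_{\mathcal H}$ can grow quickly with the dimension of $\mathcal H$. The bounds in Theorem 4.4 differ by a factor $(\log\log n)^\beta$, and the lower bound does not apply to a learner that exploits an exactly known behavior policy. We do not address computation or negative controls.

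## A Discussion of the Assumptions

**Example 2.3.** Let $g=e^{Q(\cdot,u)}$. On the corner, the fundamental theorem of calculus gives

$$g(a)=1+\sum_{\emptyset\ne I\subset\{1,\dots,d\}}\int_{[0,a_I]}\partial_Ig(t_I,0)\,dt_I .$$

Take $\kappa$ to be Lebesgue measure on the corner, and $r_u$ to be the sum of the measures $\partial_Ig(t_I,0)\,dt_I$ restricted to it. There $|\partial_Ig(a)|\le C(1+N)^{|I|}e^{N|a|}$, so for $\lambda>N$,

$$\|r_u\|_\lambda\le C\sum_{I\neq\emptyset}\Big(\frac{1+N}{\lambda-N}\Big)^{|I|}.$$

Also $\|p_u\|_\lambda\le\mathrm{vol}(\mathcal A)$ when $\lambda\ge N\max(1,1/\rho)$. Hence $\Lambda=C(1+N)$ works for large $C$.

**Example 2.4.** Take $\kappa=\delta_0$ and $r_u=p_u-\delta_0$. Then $\|r_u\|_{N+C}\le e^{N_0}\int_{a\ne0}e^{-C|a|}\nu(da)$, which is at most $1/4$ for large $C$. We may take $K=5/4$.

**Assumption 4.1, part 1.** If $Q$ is $C^d$ on the cube, put $r_u=\partial_1\cdots\partial_d(g\mathbb 1_{\mathcal A})-\delta_0$ in the sense of distributions. This is a sum of uniformly bounded densities on the cube and on its faces other than the vertex $0$. Take $\bar r$ to be a multiple of the sum of the Lebesgue measures on these sets.

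## B Proofs of the Main Results of Section 3

### B.1 Proof of Theorem 3.1

Fix a context at which the assumptions hold, and suppress it.

**Lemma B.1 (Completeness under a Common Sign).** Let $\Delta(a,u)$ be measurable with $|\Delta|\le1$. Suppose $s(a)\Delta(a,u)\ge0$ for a measurable $s:\mathbb R_+^d\to\{\pm1\}$. Put

$$\mu_u=\Delta(\cdot,u)\,p_u,\qquad T_u=\widehat\mu_u/\widehat p_u,\qquad T=\mathbb E\,T_U .$$

If $\mathbb Ee^{L\Lambda(U)}<\infty$ and $T$ vanishes on a subset of $\mathbb R^d$ of positive Lebesgue measure, then $|\mu_U|(\{|a|<L\})=0$ almost surely.

*Proof.* **Step 1: Analytic continuation.** Choose $b>0$ with $|a|\le b$ on $\mathcal A$. On the tube $\{\max_j|\mathrm{Im}\,\eta_j|<1/b\}$,

$$\mathrm{Re}\,\widehat p_u(\eta)\ge\cos(1)\,\widehat p_u(\mathrm{Re}\,\eta)\ge\tfrac12\widehat p_u(\mathrm{Re}\,\eta). \tag{B.1}$$

So each $T_u$, and hence $T$, is holomorphic and bounded by $2$ there. A real analytic function that vanishes on a set of positive measure is zero. Thus $T=0$ on $\mathbb R^d$.

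**Step 2: Deconvolution.** Define

$$w_u=\sum_{k\ge1}(-r_u)^{*k},\qquad D_u=\mu_u+\mu_u*w_u,\qquad e_u=p_u-\kappa-\kappa*r_u .$$

Then $\|w_u\|_{\Lambda(u)}\le1/3$, and $e_u$ is carried by $\{|a|\ge\rho\}$. Enlarge $K$ so that it bounds $\kappa(\mathbb R_+^d)$ and the $\|\cdot\|_{\Lambda(u)}$ norms of $\mu_u$, $D_u$ and $e_u$.

Let $\ell=\sup\{t\ge0:\mathbb E|\mu_U|(\{|a|<t\})=0\}$, and suppose for contradiction that $\ell<L$. After discarding a null set of $u$, every $\mu_u$ is carried by $\{|a|\ge\ell\}$. Put

$$\ell'=\min(\ell+\rho,L),\qquad B=\{|a|<\ell'\},\qquad m=\mathbb E[D_U|_B].$$

The signed measure $m$ is finite because $|D_u|(B)\le Ke^{\ell'\Lambda(u)}$.

Fix $\xi\in\mathbb R_+^d$, set $\eta=\lambda\mathbf 1+\xi$, and let $\lambda\to\infty$. Write $k_\lambda=\widehat\kappa(\eta)$ and $t=\lambda-\Lambda(u)$. Since $0$ lies in the support of $\kappa$, we have $e^{-o(\lambda)}\le k_\lambda\le K$. We claim that, uniformly in $u$,

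$$\big|\widehat{D_u|_B}(\eta)-k_\lambda T_u(\eta)\big|\le e^{o(\lambda)}e^{-\ell't}. \tag{B.2}$$

If $t\le0$, each term on the left is at most $Ke^{-\ell't}$ in absolute value, since $|T_u(\eta)|\le1$.

If $t>0$, then $|\widehat D_u(\eta)-\widehat{D_u|_B}(\eta)|\le Ke^{-\ell't}$. Moreover, at $\eta$,

$$\widehat D_u=\frac{\widehat\mu_u}{1+\widehat r_u}=T_u\Big(k_\lambda+\frac{\widehat e_u}{1+\widehat r_u}\Big),\qquad\text{so}\qquad|\widehat D_u-k_\lambda T_u|\le\tfrac43Ke^{-\rho t}|T_u| .$$

There are two cases.

- If $Ke^{-\rho t}\le k_\lambda/4$, then $\widehat p_u(\eta)\ge\frac34k_\lambda-\frac14k_\lambda$, so $|T_u|\le2Ke^{-\ell t}/k_\lambda$.
- Otherwise, $|T_u|\le1\le(4K/k_\lambda)^{\ell/\rho}e^{-\ell t}$.

In both cases $|T_u|\le e^{o(\lambda)}e^{-\ell t}$. Since $\ell+\rho\ge\ell'$, this proves (B.2). Taking expectations and using $T=0$ and $\ell'\le L$, we obtain

$$|\widehat m(\lambda\mathbf 1+\xi)|\le e^{-\ell'\lambda+o(\lambda)}. \tag{B.3}$$

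**Step 3: Inversion.** Choose $\ell''\in(\ell,\ell')$ with $|m|(\{|a|=\ell''\})=0$, and let $B'=\{|a|<\ell''\}$. Expanding the outer exponential gives

$$\int\Big(1-\exp\big(-e^{\lambda(\ell''-|a|)}\big)\Big)e^{-\xi\cdot a}\,m(da)=\sum_{k\ge1}\frac{(-1)^{k+1}}{k!}\,e^{k\lambda\ell''}\,\widehat m(k\lambda\mathbf 1+\xi).$$

As $\lambda\to\infty$, the right side tends to zero by (B.3). The left side tends to $\int_{B'}e^{-\xi\cdot a}\,m(da)$ by dominated convergence. This holds for every $\xi\in\mathbb R_+^d$, so $m|_{B'}=0$ by uniqueness of Laplace transforms.

**Step 4: The common sign.** Let $\nu_u=\mu_u|_{B'}$. Since $w_u$ is carried by $\mathbb R_+^d$, the measures $\mu_u*w_u$ and $\nu_u*w_u$ agree on $B'$. Put

$$I_u=\int_{B'}s(a)e^{-\lambda|a|}\,D_u(da).$$

Step 3 gives $\mathbb EI_U=0$. If $\Lambda(u)\le\lambda$, the sign condition gives

$$I_u\ge\|\nu_u\|_\lambda-\|\nu_u*w_u\|_\lambda\ge\tfrac23\|\nu_u\|_\lambda\ge\tfrac23e^{-\lambda\ell''}|\mu_u|(B').$$

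If $\Lambda(u)>\lambda$, then $I_u\ge-Ke^{\ell''(\Lambda(u)-\lambda)}$. Therefore

$$\tfrac23\,\mathbb E\big[|\mu_U|(B');\ \Lambda\le\lambda\big]\le K\,\mathbb E\big[e^{\ell''\Lambda};\ \Lambda>\lambda\big].$$

The right side tends to zero as $\lambda\to\infty$. Hence $\mathbb E|\mu_U|(B')=0$, which contradicts $\ell''>\ell$. ∎

*Proof of the theorem.* Let $F(\cdot\mid a,u)$ be the conditional distribution function of $Y$, and put

$$\Delta(a,u)=F(h_1(a)\mid a,u)-F(h_2(a)\mid a,u). \tag{B.4}$$

The sign condition holds with $s=1$ where $h_1\ge h_2$ and $s=-1$ elsewhere. By (2.2) and Assumption 2.1, $(\mathcal Th_1-\mathcal Th_2)(z)=T(\eta(z))$. Since $T$ is continuous, it vanishes on the support of $\eta(Z)$.

Lemma B.1 now gives $\Delta(A,U)=0$ almost surely on $\{|A|<L\}$. The quantity $|\Delta(A,U)|$ is the conditional probability that the two indicators differ, which proves the first claim. For the second, take $h_2=h^*$ and condition on $(A,X)$. ∎

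### B.2 Proof of Theorem 3.2

Let $\nu=\delta_0+\mathrm{Leb}_{[0,1]}$ and $q_w(da)=e^{wa}\nu(da)/\int e^{wa}\nu(da)$. Choose nonzero nonnegative $\phi_1,\phi_2\in C_c^\infty(\ell,\ell')$ with disjoint supports, and put $k_j(w)=\int\phi_j\,dq_w$. Then

$$k_j(w)\le Ce^{\ell w}\quad(w\le0),\qquad k_j(w)\le C(1+w)e^{-(1-\ell')w}\quad(w\ge0).$$

Rescale $\phi_j$ so that $\int_{\mathbb R}k_j=1$.

Let $\epsilon$ be Gaussian with distribution function $G$, where $G(0)=\alpha$. Given $\epsilon$, draw $U$ with density $k_2(-u)$ if $\epsilon>0$, and with density $k_1(-u)$ otherwise. Let $Z\sim N(0,1)$ be independent of $(U,\epsilon)$. Given these variables, draw $A\sim q_{U-Z}$ and set $Y=h^*(A)+\epsilon$.

Conditions (2.1) and (2.2) hold. The design is Example 2.4 with $\Lambda(u)=\max(u,0)+C$. The density of $U$ is $O(e^{-\ell u})$ as $u\to\infty$, so $\mathbb Ee^{L\Lambda}<\infty$.

For small $t>0$, let $\gamma=G^{-1}(\alpha+t\phi_1-t\phi_2)$, which lies in $C_c^\infty(\ell,\ell')$. Then

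$$\begin{aligned}\mathcal T(h^*+\gamma)(z)&=\mathbb P(0<\epsilon\le\gamma(A)\mid z)-\mathbb P(\gamma(A)<\epsilon\le0\mid z)\\&=t\int k_1(u-z)k_2(-u)\,du-t\int k_2(u-z)k_1(-u)\,du\\&=t\,(k_1*k_2-k_2*k_1)(-z)=0.\end{aligned}$$

Finally, $\|\gamma\|_\infty\to0$ as $t\to0$. ∎

## C Proofs of the Main Results of Section 4

We use four classical facts.

- **Two constants.** Suppose $f$ is holomorphic on a bounded planar domain, $|f|\le K$, and $|f|\le\varepsilon\le K$ on a segment inside it. Then $|f|\le K(\varepsilon/K)^\theta$ on any compact subset, where $\theta>0$ depends only on these sets.
- **Three circles.** Suppose $f$ is holomorphic with $|f|\le K$ on the unit disc, and $|f|\le\varepsilon\le K$ for $|t|\le r_0$. Then $|f(t)|\le K(\varepsilon/K)^{\log|t|/\log r_0}$ for $r_0\le|t|<1$.
- **Interpolation.** On a cube, $\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/\beta}\|f\|_{C^\beta}^{1/\beta}$ for $\beta>1$.
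- **Markov's inequality.** A polynomial $P$ of degree at most $N$ on an interval of length $l$ satisfies $\|P'\|_\infty\le2N^2\|P\|_\infty/l$.

### C.1 Proof of Theorem 4.2

Fix and suppress $x$. Let $\gamma=h_1-h_2$, and define $\mu_u$ and $T$ from (B.4). We identify absolutely continuous measures with their densities. Put $\varepsilon=\|T\|_{L^2(\mathcal Z_0)}$. By part 2 of Assumption 4.1 and Jensen's inequality, it suffices to show

$$\|\gamma\|_\infty\le CMR^{-\beta}+R^{CR^2}\varepsilon. \tag{C.1}$$

**Step 1: Deconvolution.** The densities $p_u$ are uniformly bounded, and they are at least $1/2$ on a fixed neighborhood of the origin in $\mathcal A$. So $\widehat p_u$ is bounded above and away from zero on bounded subsets of $\mathbb R^d$, uniformly in $u$.

Let $k=\mathbb E\mu_U$. For $\eta=\eta(z)\in\mathcal Z_0$,

$$\int_{h_2(a)}^{h_1(a)}p(a,y\mid z)\,dy=e^{-\eta\cdot a}\,\mathbb E\big[\mu_U(a)/\widehat p_U(\eta)\big].$$

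By part 3 and the common sign, $k$ has the sign of $\gamma$, and almost everywhere on $\mathcal A$,

$$c_1|\gamma|\le|k|=\mathbb E|\mu_U|\le C_1|\gamma|.$$

Let $\bar w=\sum_{j\ge1}\bar r^{*j}$. Since $\bar r(\{0\})=0$, we can fix $\lambda_0\ge1$ with $\|\bar w\|_{\lambda_0}\le c_1/(4C_1)$. Put $\lambda=\lambda_0+1$ and $D=\mathbb ED_U$, with $D_u$ as in Lemma B.1. Then $|D-k|\le|k|*\bar w$. Because $\widehat p_u=(1+\widehat r_u)/\prod_j\eta_j$,

$$\widehat D(\eta)=\frac{T(\eta)}{\eta_1\cdots\eta_d}\qquad\text{when all }\mathrm{Re}\,\eta_j>\lambda_0. \tag{C.2}$$

Set $f=e^{-\lambda|a|}\gamma$, $S=\|f\|_\infty$ and $G=e^{-\lambda|a|}D$, with $G=0$ outside $\mathbb R_+^d$. Then $S\le\|\gamma\|_\infty\le CS$, and

$$\|G-e^{-\lambda|a|}k\|_\infty\le c_1S/4,\qquad\|G\|_\infty\le CS,\qquad\|D\|_{\lambda_0}\le CS. \tag{C.3}$$

**Step 2: A frequency of order at most $R$ detects $\gamma$.** If $S\le MR^{-\beta}$, then (C.1) holds, so assume $S>MR^{-\beta}$.

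There is a cube $I\subset\mathcal A$ of side $c/R$ on which $f$ has constant sign and $|f|\ge S/2$. For $\beta\le1$ this follows from Hölder continuity. For $\beta>1$ it follows from the interpolation bound $\|\nabla f\|_\infty\le CRS$. By (C.3), $G$ has constant sign and $|G|\ge c_1S/4$ almost everywhere on $I$.

Fix a Schwartz probability density $\psi$ whose Fourier transform is supported in $[-1,1]^d$. Let $\psi_J(a)=J^d\psi(Ja)$ with $J=C'R$. If $C'$ is large enough, then $|G*\psi_J|\ge c_1S/8$ at the center of $I$. Fourier inversion gives

$$S\le CR^d\sup_{\xi\in[-J,J]^d}|\widehat D(\lambda\mathbf 1+i\xi)|. \tag{C.4}$$

**Step 3: Propagation of smallness.** By (B.1), $T$ is holomorphic on $\{\max_j|\mathrm{Im}\,\eta_j|<1/d\}$. On bounded subsets of this tube, $|T|\le C\int|k|\le CS$.

Cauchy's estimate makes $T$ Lipschitz on $\mathcal Z_0$ with constant $CS$. Hence $\sup_{\mathcal Z_0}|T|\le CS(\varepsilon/S)^{2/(d+2)}$. Apply the two constants theorem to one variable at a time, and use (C.2). For a suitable $K_0=CS\ge\varepsilon$ and a constant $\theta\in(0,1)$, we obtain

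$$|\widehat D|\le K_0(\varepsilon/K_0)^\theta\quad\text{on the polydisc of radius }1/(2d)\text{ around }\lambda\mathbf 1 .$$

Substitute $\eta_j=\lambda_0+(1+\zeta_j)/(1-\zeta_j)$. Then $\widehat D$ becomes a holomorphic function $H(\zeta)$ on the unit polydisc. By (C.3), it is bounded by $K_0$ after enlarging the constant. The last display bounds it on a fixed polydisc around $0$.

The point $\lambda\mathbf 1+i\xi$ corresponds to $\zeta_j=i\xi_j/(2+i\xi_j)$. For $\xi\in[-J,J]^d$ we have $|\zeta_j|\le r:=J/\sqrt{4+J^2}$, and $\log(1/r)\ge c/R^2$. Apply the three circles theorem to $t\mapsto H(t\zeta/r)$ at $t=r$. This gives

$$|\widehat D(\lambda\mathbf 1+i\xi)|\le K_0(\varepsilon/K_0)^{c/R^2}.$$

With (C.4), we get $1\le CR^d(\varepsilon/K_0)^{c/R^2}$. Therefore $S\le R^{CR^2}\varepsilon$, which proves (C.1). ∎

### C.2 Proof of Corollary 4.3

Since $h^*\in\mathcal S$, every policy $\pi$ satisfies $v(h^*,\hat\pi)\ge\inf_{\mathcal S}v(h,\hat\pi)\ge\inf_{\mathcal S}v(h,\pi)$. Hence

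$$\mathrm{Regret}(\hat\pi)\le C\sup_{h\in\mathcal S}\mathbb E\sup_a|h(a,X)-h^*(a,X)|.$$

Apply Theorem 4.2 with $R^2=c\log(1/\varepsilon_n)/\log\log(1/\varepsilon_n)$. For small $c$ we have $R^{CR^2}\le\varepsilon_n^{-1/2}$, which gives the first bound.

The seminorms $\operatorname{ess\,sup}_x\|\gamma(\cdot,x)\|_{C^\beta}$ and $\mathbb E\sup_a|\gamma(a,X)|$ have the same kernel. They are therefore equivalent on a finite-dimensional span of $\mathcal H$. A large fixed $R$ then lets us absorb the first term of Theorem 4.2 into its left side. This gives the second bound. ∎

### C.3 Proof of the Upper Bound in Theorem 4.4

Write $W(h)=\mathbb 1\{Y\le h(A)\}-\alpha$, and define $t$ by $t^{(d+1)(2+d/\beta)}=n^{-1/2}$. Partition $\mathcal Z_0$ into cubes $I$ with side of order $t$. Let $\mathcal H_n\subset\mathcal H$ be a $t^{d+1}$-net in supremum norm. The Kolmogorov–Tikhomirov entropy bound allows $\log|\mathcal H_n|\le Ct^{-(d+1)d/\beta}$.

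By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,

$$|(\mathbb E_n-\mathbb E)[W(h)\mathbb 1_I(Z)]|\le t^{d+1}\quad\text{for all }h\in\mathcal H_n\text{ and all }I.$$

Let $\hat h$ minimize $\max_I|\mathbb E_n[W(h)\mathbb 1_I(Z)]|$ over $\mathcal H_n$. Compare it with the net point nearest to $h^*$, using the bounded density under $P_0$ and $\tau\le t^{d+1}$. On the event above,

$$\max_I\big|\mathbb E_{P_0}[(W(\hat h)-W(h^*))\mathbb 1_I(Z)]\big|\le Ct^{d+1}.$$

Thus $\mathcal T_{P_0}\hat h-\mathcal T_{P_0}h^*$ has average $O(t)$ on each cube. It is Lipschitz by (B.1) and Cauchy's estimate, so it is $O(t)$ uniformly.

Apply Theorem 4.2 under $P_0$, choosing $R$ as in Appendix C.2. This gives $\|\hat h-h^*\|_\infty\le C(\log\log n/\log n)^{\beta/2}$. A maximizer of $\hat h$ has regret at most twice this amount. The exceptional event contributes at most $2L_h/n$. ∎

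### C.4 Proof of the Lower Bound in Theorem 4.4

It suffices to treat $d=1$. For larger $d$, append independent action coordinates with densities proportional to $e^{-z_ja_j}$ that do not affect the reward.

Let $U$ be uniform on $[0,1]$ and let $p_u=\mathbb 1_{[0,1/2)}+u\mathbb 1_{[1/2,1]}$. Then $r_u=(u-1)\delta_{1/2}-u\delta_1$, and

$$\widehat p_u(z)=(1+ue^{-z/2})\int_0^{1/2}e^{-za}\,da. \tag{C.5}$$

The next lemma uses the confounder to cancel $N$ moments with a function that oscillates only about $\sqrt{N\log N}$ times.

**Lemma C.1 (A Nearly Invisible Perturbation).** For all large $N$ there are $\gamma\in\mathcal H$ and a measurable $g:[0,1]^2\to[1/2,3/2]$ such that $\max\gamma$ and $\max(-\gamma)$ are both of order $(N\log N)^{-\beta/2}$, and

$$\sup_{|z|\le1}\big|\mathbb E[\gamma(A)g(A,U)\mid Z=z]\big|\le C4^{-N}.$$

*Proof.* Put $\lambda=\log(4N^2)$, $R=\lceil10\sqrt{N\lambda}\rceil$ and $m=\lceil\beta\rceil+1$. For $b=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$, define

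$$\phi(b)=\sin^{2m}\theta\,\sin((R+2m+1)\theta).$$

This function has three properties.

(a) It is orthogonal on $[0,1]$ to every polynomial $P$ of degree less than $R$. Indeed, $\sin^{2m+1}\theta\,P(b)$ is a sine polynomial of degree less than $R+2m+1$.

(b) Its extension by zero satisfies $\|\phi\|_{C^\beta}\le CR^\beta$. Each derivative in $b$ costs at most a factor $CR$ and two powers of $\sin\theta$, and fractional orders follow by interpolation. Also $\max\phi$ and $\max(-\phi)$ lie in $[1/2,1]$ for large $N$.

(c) Every interval $I\subset[0,1]$ of length $cN^{-2}$ satisfies $\int_I|\phi|\ge N^{-C}$. To see this, note that $R\le N$ for large $N$. The corresponding $\theta$-interval therefore contains a subinterval of length $c'N^{-2}$ at distance at least $c'N^{-2}$ from the zeros of both sine factors.

Let $V$ be the real span of the functions

$$\frac{\partial^j}{\partial\zeta^j}\Big[\frac{e^{-\zeta b}}{1+ue^{-\zeta}}\Big]_{\zeta=0},\qquad 0\le j<N .$$

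With $v=1/(1+u)$, we have $(1+ue^{-\zeta})^{-1}=v\sum_{k\ge0}(1-v)^k(1-e^{-\zeta})^k$ near $\zeta=0$. So every $\Psi\in V$ is a polynomial of degree at most $N$ in each of $b$ and $v$. It also satisfies

$$\Psi(b,u)+u\,\Psi(b+1,u)=\Psi(b,0), \tag{C.6}$$

because the generating function does.

Normalize $\Psi\in V$ so that $\max_{[0,1]^2}|\Psi|=1$. Markov's inequality on $v\in[1/2,1]$ gives $\sup_u|\partial_u\Psi(b,u)|\le4N^2\sup_u|\Psi(b,u)|$ for every real $b$. By (C.6) and the mean value theorem, increasing $b$ by one multiplies $\sup_u|\Psi|$ by at most $4N^2$. Therefore

$$|\Psi(b,u)|\le e^{\lambda b}\qquad(b\ge0,\ u\in[0,1]).$$

Fix $u$ and let $q(y)=\Psi(y/(4\lambda),u)$. Then $\int_0^\infty q(y)^2e^{-y}\,dy\le2$. The coefficients of $q$ in the orthonormal Laguerre basis $L_0,\dots,L_N$ are thus at most $\sqrt2$ in absolute value. For complex $y$,

$$|L_j(y)|\le\sum_i\binom ji\frac{|y|^i}{i!}\le\sum_i\frac{(j|y|)^i}{(i!)^2}\le e^{2\sqrt{j|y|}}.$$

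It follows that $|\Psi(b,u)|\le2(N+1)e^{6\sqrt{N\lambda}}$ for complex $|b|\le2$.

By Cauchy's estimate, the Taylor polynomial of degree $R-1$ approximates $\Psi(\cdot,u)$ on $[0,1]$ within $2^{2-R}(N+1)e^{6\sqrt{N\lambda}}$. This is at most $e^{-\sqrt N}$ for large $N$. Property (a) then gives $|\iint\phi\Psi|\le e^{-\sqrt N}$, where the integral is over $[0,1]^2$.

On the other hand, Markov's inequality in both variables gives $|\Psi|\ge1/2$ on a square of side $cN^{-2}$. Property (c) then gives $\iint|\phi\Psi|\ge N^{-C}$. Hence, for large $N$,

$$\Big|\iint\phi\Psi\Big|\le\frac12\iint|\phi\Psi|\qquad\text{for all }\Psi\in V.$$

Integration is thus a functional of norm at most $1/2$ on the subspace $\phi V$ of $L^1([0,1]^2)$. By the Hahn–Banach theorem, it is represented there by some $\tilde g$ with $|\tilde g|\le1/2$. Consequently

$$H(\zeta)=\iint\phi(b)\,(1-\tilde g(b,u))\,\frac{e^{-\zeta b}}{1+ue^{-\zeta}}\,db\,du$$

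vanishes to order $N$ at the origin. The denominator has no zero with $|\mathrm{Im}\,\zeta|<\pi$, so $|H|\le C$ on $|\zeta|\le2$. The Schwarz lemma gives $|H|\le C4^{-N}$ on $|\zeta|\le1/2$.

For $a\le1/2$, set $\gamma(a)=cR^{-\beta}\phi(2a)$ and $g(a,u)=1-\tilde g(2a,u)$. For $a>1/2$, set $\gamma=0$ and $g=1$. By (C.5), the conditional expectation in the lemma is a bounded multiple of $H(z/2)$. Property (b) gives the remaining claims. ∎

**The base law.** Take $N=\lceil\log n\rceil$ and $\sigma=\min(\alpha,1-\alpha)/(2L_h)$. Under $P_0$, let

$$F(y\mid a,u)=\alpha+\sigma g(a,u)\,y\qquad(|y|\le L_h),$$

and spread the remaining mass uniformly over the two adjacent unit intervals. Assumption 4.1 holds with constants independent of $n$. Put $t(z)=\sigma\,\mathbb E[\gamma(A)g(A,U)\mid Z=z]$. Then $\mathcal T_{P_0}(\pm\gamma)=\pm t$ and $\|t\|_\infty=o(1/n)$.

**Exact moment restrictions.** Let $\tau=1/(4n)$ and $q_\pm(z)=\alpha\mp(1-\tau)t(z)/\tau$. For large $n$, $q_\pm$ takes values in $(0,1)$.

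Under $P_1^\pm$, draw $A$ uniformly from $[0,1/2)$ with probability $q_\pm(Z)$, and uniformly from $[1/2,1]$ otherwise. Let $Y(a)$ be uniform on $[-L_h-1,-L_h]$ for $a<1/2$, and uniform on $[L_h,L_h+1]$ otherwise. Then $P^\pm=(1-\tau)P_0+\tau P_1^\pm$ satisfies $\mathcal T_{P^\pm}(\pm\gamma)=0$ exactly.

**Causal realization.** Under $P_0$, the density of $A$ given $(U,Z)$ is bounded below on $[0,1/2]$. We may therefore designate a fixed positive fraction of units whose action is a uniform variable $A_0$ on $[0,1/2]$, independent of $(U,Z)$. The other units draw from the residual density. Include $A_0$ and the type of unit, including whether it belongs to the contamination, in the confounder.

For designated units, $Y(a)$ is never observed when $a\ne A_0$. We can choose its law freely without changing $P^\pm$. Among all other units, $\mathbb P(Y(a)\le\pm\gamma(a))=\alpha+o(1)$ uniformly in $a$.

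Give the unobserved outcomes a Gaussian law, with mean chosen so that this probability equals $\alpha$ in the whole population. Then $\pm\gamma$ is the structural quantile function, and both ODCPs belong to $\mathcal P_n$.

**Regret.** For every policy, the regrets under $\gamma$ and $-\gamma$ add up to $\max\gamma+\max(-\gamma)$. Both sample laws dominate $(1-\tau)^nP_0^{\otimes n}$, and $(1-\tau)^n\ge3/4$. Hence every learner has, in one of the two ODCPs, expected regret at least

$$\tfrac38\big(\max\gamma+\max(-\gamma)\big)\ge c\,(\log n\cdot\log\log n)^{-\beta/2}.\qquad∎$$
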